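\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\Sy{{\mathbb S}}
\def\cB{{\mathcal B}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cO{{\mathcal O}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}
\def\cZ{{\mathcal Z}}
\def\fa{{\mathfrak a}}
\def\tr{\operatorname{tr}}
\def\detp{\operatorname{det}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the number of parameters in the peak height distribution of smooth unit-variance Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
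\maketitle

\begin{abstract}
The height distribution of the local maxima (peaks) of a smooth, centered, unit-variance Gaussian field is known to depend on one parameter if the field is isotropic or is a process on the line. We determine how far such reductions extend to smooth unit-variance fields on $\R^N$, for every $N$, in two classes: (i) stationary fields and (ii) nonstationary fields, each with or without a trend. In both classes, for almost every covariance of the Hessian given zero gradient, the peak height distribution at a point determines the whole conditional law of the Hessian, up to a rotation of normalized coordinates. This yields the exact number of continuously differentiable parameters needed near a generic field. For centered fields it is $4$ in case (i) and $5$ in case (ii) on $\R^2$, it is $12$ and $18$ on $\R^3$, and it grows like $N^4$. In case (ii) the exceptional set cannot be removed for $N\ge3$: we construct inequivalent fields with the same peak height distribution at a point, and a continuum of them for $N\ge6$.
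\end{abstract}

\section{Introduction}

The heights of the local maxima of a Gaussian random field serve as test statistics in signal detection \cite{CS17}. Their distribution is given by the Kac--Rice formula \cite{AT07}, and it depends on the field through finitely many local parameters. These have to be estimated before a p-value can be computed, so it matters how few of them suffice. This paper gives sharp lower bounds on their number in every dimension.

Let $X$ be a smooth unit-variance Gaussian field on an open subset of $\R^N$, with mean function $m$. By \cite{CS15}, the probability that a peak located at $t$ is higher than $u$ equals
\begin{equation}\label{eq:F}
F_t(u)=\frac{\E\big[|\det\nabla^2X(t)|\,\mathbbm 1_{\{\nabla^2X(t)\prec0,\ X(t)>u\}}\,\big|\,\nabla X(t)=0\big]}
{\E\big[|\det\nabla^2X(t)|\,\mathbbm 1_{\{\nabla^2X(t)\prec0\}}\,\big|\,\nabla X(t)=0\big]}.
\end{equation}
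We write $h_t=-F_t'$ for the peak height density. In coordinates where ${\rm Cov}(\nabla X(t))=I$, it depends only on $\mu=m(t)$ and on the mean $M$ and covariance $C$ of $\nabla^2X(t)$ given $\nabla X(t)=0$. It does not change when these coordinates are rotated.

For centered isotropic fields, $h_t$ depends on one parameter in every dimension \cite{CS15,CS18}. Cheng \cite{Cheng} showed that one parameter, a conditional correlation, also suffices for all centered unit-variance processes on the line, stationary or not. Two suffice if the variance is not constant \cite{ZCDS}. Cheng also treated stationary planar fields under an uncorrelatedness assumption, and remarked that at least two parameters generally appear there. Recently Cheng, Yu and Cao \cite{CYC} computed $h_t$ for general Gaussian fields on surfaces and proved that it depends stably on the mean and covariance. These formulas bound the number of parameters from above. They leave open whether a better choice of parameters would lower it, and we know of no earlier lower bound beyond Cheng's remark.

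We show that rotations are generically the only redundancy. Fix $N$ and $M$, and let $C$ be outside a null set, either among the covariances of stationary type or among all covariances. Then every smooth unit-variance field on $\R^N$ with the same peak height density has the same $(\mu,M,C)$ up to a rotation; see Theorem \ref{thm:main}. The second field need not be generic, stationary or centered. Corollary \ref{cor:count} deduces the exact number of $C^1$ parameters needed near a generic field. With $d=N(N+1)/2$, the numbers are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|cccc}
 & general $N$ & $N=1$ & $N=2$ & $N=3$ & $N=4$\\ \hline
stationary, centered & $\binom{N+3}4-\binom N2$ & 1 & 4 & 12 & 29\\
nonstationary, centered & $\binom{d+1}2-\binom N2$ & 1 & 5 & 18 & 49\\
added by a trend & $d+1$ & 2 & 4 & 7 & 11
\end{tabular}
\end{center}
For the centered planar fields of \cite{Cheng} the number is three (Proposition \ref{prop:orthant}). In the nonstationary class, the null set is really present from dimension three on (Theorem \ref{thm:ex}).

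The proof uses no explicit formula for $h_t$. We show that the linear differential relations satisfied by a Gaussian smoothing of the Kac--Rice weight determine all the complex saddle points of its defining integral, up to an unknown linear map. The quadratic equations of these points then force the map to be a rotation.

Several of the ideas come from elsewhere. Recovering an algebraic object from the graded ring attached to its integrals is the strategy of Donagi's generic Torelli theorem \cite{Donagi}. Our filtration is modelled on those of Bernstein \cite{Bernstein} and Sabbah \cite{Sabbah}. The saddle point equation is the complementarity equation of semidefinite programming, whose geometry is studied in \cite{NRS}. Its solutions of rank one correspond to tensor eigenvectors \cite{CSt}. Recovery of a tensor from its eigenvectors is studied in \cite{Turatti}, where the vectors themselves are given. We also rely on a theorem from \cite{CN,DP}, stated as Lemma \ref{lem:CM}.

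In what follows, \emph{smooth} means that $m$ is twice differentiable and that $X-m$ satisfies the conditions of \cite[Corollary 11.3.2]{AT07}. We use only \eqref{eq:F} and the nondegeneracy of $(\nabla X(t),\nabla^2X(t))$. The standard normal density is denoted by $\phi$, and $\detp A=\det A\cdot\mathbbm 1_{\{A\succ0\}}$.

\section{The Peak Height Density and Its Saddle Points}

\subsection{Notations and assumptions}

Let $\Sy$ be the $d$-dimensional space of real symmetric $N\times N$ matrices, with $\ip AB=\tr(AB)$. A subscript $\C$ denotes complexification, and $\ip\cdot\cdot$ is extended bilinearly. Let $\cQ$ be the space of self-adjoint operators on $\Sy$, and write $A\otimes A$ for the operator $S\mapsto\ip ASA$. Let $\cT\subset\cQ$ be the span of the operators $\omega\omega^T\otimes\omega\omega^T$, $\omega\in\R^N$. This is the space of symmetric tensors of order four, so
\[
\dim\cT=\binom{N+3}4,\qquad \dim\cQ=\binom{d+1}2 .
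\]
The letter $\cL$ stands for either $\cT$ or $\cQ$. For a Gaussian matrix in $\Sy$, the notation $H\sim N(M,C)$ means that $\E H=M$ and ${\rm Var}\ip HS=\ip S{C(S)}$.

A linear change of coordinates does not affect \eqref{eq:F}, so we always assume ${\rm Cov}(\nabla X(t))=I$. The \emph{triple} of $X$ at $t$ is $(\mu,M,C)$, where
\[
\mu=m(t),\qquad \big(\nabla^2X(t)\mid\nabla X(t)=0\big)\sim N(M,C),\qquad C\succ0 .
\]
If $X-m$ is stationary with spectral measure $\lambda$, then $M=\nabla^2m(t)$ and $C=\int\omega\omega^T\otimes\omega\omega^T\lambda(d\omega)\in\cT$. Two triples are \emph{equivalent} if $\mu=\mu'$ and some map $H\mapsto OHO^T$, $O\in O(N)$, carries $N(M,C)$ to $N(M',C')$. Define
\begin{equation}\label{eq:J}
J(x)=J_{M,C}(x)=\E\detp(xI-H),\qquad H\sim N(M,C).
\end{equation}

\begin{lemma}\label{lem:reduce}
The density $h_t$ depends only on the equivalence class of the triple. It determines $\mu$ and the function $J_{M,C}$.
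\end{lemma}

\begin{proof}
Differentiating ${\rm Var}\,X\equiv1$ twice gives ${\rm Cov}(X,\nabla X)=0$ and ${\rm Cov}(X,\nabla^2X)=-I$ at $t$. So, given $\nabla X(t)=0$, we can write $X(t)=\mu+\xi$ and $\nabla^2X(t)=G-\xi I$, where $\xi\sim N(0,1)$ and $G\sim N(M,C-I\otimes I)$ are independent. By \eqref{eq:F},
\begin{equation}\label{eq:h}
h_t(x)=\frac{\phi(x-\mu)K(x-\mu)}{\E K(\xi)},\qquad K(x)=\E\detp(xI-G).
\end{equation}
This proves the first claim. As $x\to+\infty$ we have $K(x)/x^N\to1$, and hence $x^{-1}\log(h_t(x)/\phi(x))\to\mu$. Thus $h_t$ determines $\mu$, then $K$, and finally $J(x)=\E K(x+\xi)$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\mu\in\R$ and $M\in\Sy$. If $C-I\otimes I\succ0$, then $(\mu,M,C)$ is the triple at $0$ of a smooth unit-variance field. For all $C$ in a nonempty open subset of $\cT$, it is the triple of a stationary such field plus a trend.
\end{lemma}

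\begin{proof}
Take $m(t)=\mu+t^TMt/2$. Let $V(t)=\xi+\eta^Tt+t^TGt/2$, with independent $\xi\sim N(0,1)$, $\eta\sim N(0,I)$ and $G\sim N(0,C-I\otimes I)$. Then
\[
V(t)/\sqrt{{\rm Var}\,V(t)}=\xi+\eta^Tt+t^T(G-\xi I)t/2+O(|t|^3),
\]
and adding $m$ gives the first field. For the second, multiply the standard normal spectral density by $1+p(\omega)\mathbbm 1_{\{|\omega|\le1\}}$, where $p$ is a small even polynomial of degree at most four. The map from $p$ to the moments of orders $0$, $2$ and $4$ is an affine bijection, since its linear part is a Gram matrix. So the fourth moments can be varied freely while the others stay fixed.
\end{proof}

\subsection{The saddle point equation}

For $C\in\cQ_\C$, define the set of \emph{saddle points}
\[
Z_C=\{S\in\Sy_\C:\ (I-C(S))S=0\}.
\]
It contains $0$, and $\tr S=\ip S{C(S)}$ on $Z_C$. Let $\C[x,S]$ be the ring of polynomials in a scalar $x$ and the entries of a symmetric matrix $S$. Put
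\[
\tau=\tr S,\qquad w_A(x,S)=\tr\big(A(xI-C(S))S\big),\quad A\in\C^{N\times N}.
\]
Let $\fa$ be the ideal generated by the quadratic forms $w_A$, and let $R_k$ be the part of degree $k$ of $R=\C[x,S]/\fa$. We call $C$ \emph{tame} if $C(S)S=0$ has no solution $S\neq0$ in $\Sy_\C$.

\begin{lemma}[Chai and Norman \cite{CN}; Deligne and Pappas \cite{DP}]\label{lem:CM}
Let $Y$ and $S$ be symmetric $N\times N$ matrices of indeterminates. The quotient of $\C[Y,S]$ by the entries of $YS$ is reduced and Cohen--Macaulay, of dimension $d$.
\end{lemma}

The cited papers work over $\mathbb F_p$, where this ring is the special fibre of the flat family $YS=pI$; see also \cite[Sections 1 and 2]{Goertz}. The statement passes to characteristic zero because these properties of geometric fibres are constructible over ${\rm Spec}\,\mathbb Z$.

\begin{lemma}\label{lem:tame}
Let $C$ be tame.
\begin{enumerate}
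\item[(i)] The number $r_k=\dim R_k$ does not depend on $C$, and it equals a constant $\nu$ for large $k$. Setting $x=1$ embeds each $R_k$ in the algebra $R/(x-1)$, which has dimension $\nu$.
\item[(ii)] The map $A\mapsto w_A$ is injective. A linear map $A:\Sy_\C\to\C^{N\times N}$ satisfies $w_{A(S)}(x,S)\equiv0$ if and only if $A(S)=BS$ for an antisymmetric matrix $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\C[x,Y,S]$, let $\mathfrak b$ be the ideal generated by the entries of $YS$, and $\mathfrak l$ the ideal generated by the $d$ entries of $Y-xI+C(S)$. Then $R=\C[x,Y,S]/(\mathfrak b+\mathfrak l)$. By tameness, these $d$ entries and $x$ form a system of parameters modulo $\mathfrak b$. By Lemma \ref{lem:CM} they form a regular sequence. Hence $R$ has dimension one, its Hilbert function does not depend on $C$, and $x$ is not a zero divisor in $R$. This gives (i). It also follows that $\mathfrak b\cap\mathfrak l=\mathfrak b\mathfrak l$.

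If $w_A=0$, then $\tr(AYS)$ lies in $\mathfrak b\mathfrak l$, which contains no nonzero quadratic form. The products $YS$ span $\C^{N\times N}$, so $A=0$.

The ``if'' statement holds because $S(xI-C(S))S$ is symmetric. For the converse we first show that, for linear $A$,
\begin{equation}\label{eq:syz}
\tr(A(S)YS)\equiv0\quad\Longrightarrow\quad A(S)=A(I)S\ \text{ and }\ A(I)^T=-A(I).
\end{equation}
The hypothesis says that $SA(S)+A(S)^TS=0$, so $A(I)$ is antisymmetric. After subtracting $A(I)S$ we may assume $A(I)=0$. Replacing $S$ by $I+S$ then shows that $A(S)$ is antisymmetric, and so it commutes with $S$. If $S$ has distinct eigenvalues, $A(S)$ is therefore a polynomial in $S$, hence symmetric, hence zero. This proves \eqref{eq:syz}.

Now let $w_{A(S)}(x,S)\equiv0$. The cubic $\tr(A(S)YS)$ lies in $\mathfrak b\cap\mathfrak l=\mathfrak b\mathfrak l$, so there is a linear map $A_1$ with
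\[
\tr(A(S)YS)=\tr\big(A_1(Y-xI+C(S))\,YS\big).
\]
The terms containing $x$ give $A_1(I)=0$. The terms quadratic in $Y$ give $\tr(A_1(Y)^TSY)\equiv0$. So $A_1=0$, by \eqref{eq:syz} with $Y$ and $S$ exchanged. Then \eqref{eq:syz} applies to $A$.
\end{proof}

We call $C$ \emph{regular} if it is tame and $Z_C$ has $\nu$ points, with distinct traces. In that case $R/(x-1)$ is the algebra of all functions on $Z_C$. So the polynomials $w_A(1,\cdot)$ generate the ideal of $Z_C$, and
\begin{equation}\label{eq:vanish}
\text{a homogeneous $f$ belongs to $\fa$ if and only if $f(1,\cdot)=0$ on $Z_C$.}
\end{equation}

For $1\le r\le N$, let $\cO_r\subset\Sy_\C$ be the set of matrices of rank $r$, and put
\[
\cZ_r=\{(C,x,S)\in\cL_\C\times\C\times\cO_r:\ (xI-C(S))S=0\},\qquad \cZ_r^1=\cZ_r\cap\{x=1\}.
\]

\begin{lemma}\label{lem:generic}
The varieties $\cZ_r$ and $\cZ_r^1$ are smooth and irreducible, and $\dim\cZ_r^1=\dim\cL$. Every $C$ outside a proper algebraic subset of $\cL_\C$ is regular.
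\end{lemma}

\begin{proof}
For $S\ne0$, the map $C\mapsto C(S)$ from $\cL_\C$ to $\Sy_\C$ is onto. Indeed, a matrix $U$ orthogonal to its image satisfies $(\omega^TS\omega)(\omega^TU\omega)\equiv0$, so $U=0$.

The set $\cO_r$ is an orbit of $GL_N(\C)$, with tangent space $\{AS+SA^T\}$ at $S$. A symmetric matrix $Y$ is orthogonal to this space exactly when $YS=0$. So, for fixed $x$ and $S$, the equation of $\cZ_r$ imposes $\dim\cO_r$ independent affine conditions on $C$. Thus $\cZ_r$ is a vector bundle over $\cO_r$, and each slice with $x$ constant is an affine bundle of total dimension $\dim\cL$. The slice $x=0$ is invariant under scaling of $S$, so its projection to $\cL_\C$ has smaller dimension. Hence a generic $C$ is tame.

The map $(C,S)\mapsto(I-C(S),S)$ is a submersion where $S\ne0$. By Lemma \ref{lem:CM}, the equation $(I-C(S))S=0$ therefore defines a reduced scheme there. It is the union of the $\cZ_r^1$. By generic smoothness, it is a finite unramified covering of a nonempty Zariski open subset of $\cL_\C$, with constant rank on each sheet. The solution $S=0$ is always simple. So a generic $Z_C$ consists of $\nu$ simple points, each locally holomorphic in $C$.

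Along a sheet we have $\tr S=2\tr S-\ip S{C(S)}$, and $\dot S$ is tangent to $\cO_r$. Hence the derivative of $\tr S$ in the direction $\dot C$ is
\[
2\ip{I-C(S)}{\dot S}-\ip S{\dot C(S)}=-\ip S{\dot C(S)} .
\]
If two solutions $S_1,S_2$ have equal traces for an open set of $C$, it follows that $(\omega^TS_1\omega)^2\equiv(\omega^TS_2\omega)^2$, so $S_1=\pm S_2$. But $S$ and $-S$ both lie in $Z_C$ only if $S=0$. So the traces are generically distinct.
\end{proof}

For real $C\succ0$, let $y_C$ be the unique minimizer over $y\succeq0$ of
\[
\psi(y)=\tfrac12\ip{I+y}{C^{-1}(I+y)},
\]
and put $s_C=C^{-1}(I+y_C)$. The minimizer is continuous in $C$. It is characterized by $y_C\succeq0$, $s_C\succeq0$ and $y_Cs_C=0$. In particular $s_C\in Z_C$.

\begin{lemma}\label{lem:dense}
For $1\le r\le N$, the matrix $s_C$ has rank $r$ for all $C$ in a nonempty open subset of $\cL$. The corresponding points $(C,1,s_C)$ are Zariski dense in $\cZ_r^1$.
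\end{lemma}

\begin{proof}
Let $\Gamma={\rm diag}(I_r,4I_{N-r})$, and let $C(S)=2\Gamma S\Gamma+\tr(\Gamma S)\Gamma$. This is the fourth moment tensor of $N(0,\Gamma)$, so it lies in $\cT$. The characterization above gives
\[
s_C=\frac1{r+2}\,{\rm diag}(I_r,0),\qquad y_C=\frac{3r-2}{r+2}\,{\rm diag}(0,I_{N-r}).
\]
Under a small change of $C$ neither rank can drop, and the two ranks add up to at most $N$. This proves the first claim. The Zariski closure of the points $(C,1,s_C)$ then has dimension at least $\dim\cL$, so it is all of $\cZ_r^1$ by Lemma \ref{lem:generic}.
\end{proof}

\section{Recovering the Law of the Hessian}

\subsection{A filtered space of integrals}

It is convenient to allow complex covariances. Let $\Omega_\cL=\{C\in\cL_\C:{\rm Re}\,C\succ0\}$. This is a convex open set on which ${\rm Re}\,C^{-1}\succ0$. For $M\in\Sy$, $C\in\Omega_\cQ$ and $f\in\C[x,S]$, define
\begin{equation}\label{eq:bracket}
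[f](x)=\frac1{\gamma}\int_{Y\succ0}f(x,S)\,\det Y\,e^{-\ip S{C(S)}/2}\,dY,\qquad S=C^{-1}(xI-M-Y),
\end{equation}
where $\gamma=\int_\Sy e^{-\ip Y{C^{-1}(Y)}/2}dY\ne0$. This function is holomorphic in $(x,C)$. For real $C$, the substitution $H=xI-Y$ gives $[1]=J_{M,C}$, and we use this to define $J_{M,C}$ for complex $C$. Put
\[
\cM_k=\{[f]:\deg f\le k\},\qquad \cM_{-1}=0,\qquad D=-\frac d{dx}.
\]

\begin{lemma}\label{lem:ibp}
If $\deg f\le k$, then $x[f]=[xf]$ and
\begin{equation}\label{eq:ibp}
D[f]-[\tau f]\in\cM_{k-1},\qquad [w_Af]-[\tr(AMS)f]\in\cM_k .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $Y$ we have $\partial_xS=C^{-1}(I)$, so $\partial_x\ip S{C(S)}=2\tau$. Differentiating under the integral sign gives the first relation.

For the second we may take $A$ real. The vector field $v(Y)=AY+YA^T$ has divergence $(N+1)\tr A$. The derivative of $\det Y$ along $v$ is $2\tr A\det Y$, and that of $-\ip S{C(S)}/2$ is $2\tr(AYS)$. Since $\det Y$ vanishes on the boundary of the cone, the divergence theorem gives
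\[
\big[\,2\tr(AYS)f+(N+3)\tr(A)f+vf\,\big]=0 .
\]
Here $\tr(AYS)=w_A-\tr(AMS)$, and $vf$ is a polynomial in $(x,S)$ of degree at most $k$.
\end{proof}

By \eqref{eq:ibp}, the map $f\mapsto[f]$ induces surjections
\begin{equation}\label{eq:surj}
R_k\longrightarrow\cM_k/\cM_{k-1},\qquad k\ge0 .
\end{equation}
We call $(M,C)$ \emph{good} if $C$ is regular and all the maps \eqref{eq:surj} are bijective.

The two tails of $J$ are governed by only two saddle points, $0$ and $s_C$. The next proof reaches all the others by showing that the relations among the integrals \eqref{eq:bracket} are algebraic in $C$.

\begin{proposition}\label{prop:good}
Fix $M\in\Sy$. Then $(M,C)$ is good for every $C\in\Omega_\cL$ outside the zero sets of countably many nonzero holomorphic functions. In particular, it is good for a dense set of $C\in\Omega_\cL$, and for almost every real $C\succ0$ in $\cL$.
\end{proposition}

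\begin{proof}
Fix $k$, and let $\mathcal K(C)=\{f:\deg f\le k,\ [f]=0\}$.

\emph{Step 1. There are $f_1(C),\dots,f_n(C)$, polynomial in $C$, which lie in $\mathcal K(C)$ for all $C\in\Omega_\cL$ and span it outside the zero set of a nonzero holomorphic function.}

Let $U$ be the set of real $C\succ0$ in $\cL$ for which $L=C^{-1}(I)$ is positive definite. It is open in $\cL$, and it contains the operator $S\mapsto2S+(\tr S)I$. For $C\in U$, the function $[f](x)$ is a nonvanishing factor times
\begin{equation}\label{eq:laplace}
\int_{Y\succ0}f\big(x,C^{-1}(xI-M-Y)\big)\,e^{-\ip{M+Y/2}{C^{-1}(Y)}}\,\det Y\,e^{x\ip LY}\,dY .
\end{equation}
Integrate first over the slices $\ip LY=s$, which are dilates of one bounded set. This writes \eqref{eq:laplace} as $\sum_{j\le k}x^j\int_0^\infty e^{xs}g_j(s)\,ds$. Each $g_j$ is entire, and it and its derivatives decay at a Gaussian rate as $s\to+\infty$. Integration by parts turns the sum into
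\[
p(x)+\int_0^\infty e^{xs}g(s)\,ds,
\]
with $p$ a polynomial and $g$ entire. By Watson's lemma, the asymptotic expansion as $x\to-\infty$ determines $p$ and all derivatives of $g$ at $0$. So $[f]=0$ if and only if this expansion vanishes.

The expansion is obtained by expanding the first exponential in \eqref{eq:laplace} in powers of $Y$ and integrating term by term. The resulting integrals are derivatives in $\Lambda$, at $\Lambda=-xL$, of the Wishart integral
\[
\int_{Y\succ0}\det Y\,e^{-\ip\Lambda Y}dY=c_N(\det\Lambda)^{-(N+3)/2}.
\]
After division by $(\det L)^{-(N+3)/2}$, every coefficient of the expansion is thus linear in $f$ and rational in $C$, with no pole in $U$.

So on $U$ the space $\mathcal K(C)$ is defined by a linear system over the field of rational functions of $C$. Take a basis of its solutions over that field and clear denominators to get $f_1,\dots,f_n$. They lie in $\mathcal K(C)$ on $U$, hence on $\Omega_\cL$ by the identity theorem. They form a basis of $\mathcal K(C_0)$ for a generic $C_0\in U$. Their independence, and the bound $\dim\mathcal K(C)\le n$, persist wherever two holomorphic minors that are nonzero at $C_0$ remain nonzero. This completes Step 1.

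\emph{Step 2. If $f$ is one of the $f_i$ and $f^{\rm top}$ is its homogeneous part of degree $k$, then $f^{\rm top}(1,\cdot)$ vanishes on $Z_C$ for every $C\in\cL_\C$.}

First let $C\succ0$ be real. As $x\to+\infty$, dominated convergence gives $x^{-k-N}[f](x)\to f^{\rm top}(1,0)$. For $x<0$, substitute $Y=|x|y$. Then $[f](x)/J(x)$ is the mean of $f(x,S)$, where $S/x=C^{-1}(I+y+M/|x|)$ and $y$ has density proportional to
\[
\detp(y)\exp\big\{-x^2\psi(y)-|x|\ip M{C^{-1}(y)}\big\}.
\]
The function $\psi$ is a strictly convex quadratic. By Laplace's method, this law converges with all its moments to the point mass at $y_C$ as $x\to-\infty$. Hence $x^{-k}[f](x)/J(x)\to f^{\rm top}(1,s_C)$.

Since $[f]=0$, we get $f^{\rm top}(1,0)=f^{\rm top}(1,s_C)=0$. Now $f^{\rm top}(1,S)$ is a polynomial in $(C,S)$. It therefore vanishes at $S=0$ for all $C$, and on every $\cZ_r^1$ by Lemma \ref{lem:dense}.

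\emph{Step 3.} Let $C$ be regular and outside the zero sets of Step 1 for all $k$. By Lemma \ref{lem:generic}, regularity excludes only one more zero set. If $f$ is homogeneous of degree $k$ and $[f]\in\cM_{k-1}$, then $f$ is the top part of an element of $\mathcal K(C)$. By Step 2 and \eqref{eq:vanish}, $f\in\fa$. So \eqref{eq:surj} is injective.
\end{proof}

For a good pair, $\dim\cM_k=n_k:=r_0+\dots+r_k$. Moreover, each $u=[f]\in\cM_k$ has a well-defined \emph{symbol}
\[
\sigma_k(u)=f^{\rm top}(1,\cdot)\big|_{Z_C},
\]
where $\deg f\le k$ and $f^{\rm top}$ is the part of degree $k$. It satisfies
\begin{equation}\label{eq:symbol}
\ker\sigma_k=\cM_{k-1},\qquad \sigma_0(J)=1,\qquad\sigma_{k+1}(xu)=\sigma_k(u),\qquad\sigma_{k+1}(Du)=\tau\,\sigma_k(u).
\end{equation}

\subsection{Two pairs with the same function $J$}

Let $\cB_k\subset\cM_k$ be the span of the functions $x^iD^jJ$ with $i+j\le k$, and let $\cB=\bigcup_k\cB_k$. These spaces depend only on $J$.

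\begin{lemma}\label{lem:intrinsic}
Let $(M,C)$ be good. For all large $k$ we have $\cM_k=\cB_k$, and
\[
\cM_j=\{u\in\cB:\ x^{k-j}u\in\cB_k\},\qquad j\le k .
\]
\end{lemma}

\begin{proof}
The traces on $Z_C$ are distinct, so the symbols $\tau^j=\sigma_k(x^{k-j}D^jJ)$, $j<\nu$, span all functions on $Z_C$. For $k\ge\nu$ this gives $\cM_k=\cB_k+\cM_{k-1}$, and hence $\cM_k=\cB_k+\cM_\nu$. So $(\bigcup_k\cM_k)/\cB$ has finite dimension. The operators $x$ and $D$ act on it with $xD-Dx=1$, and taking traces shows that it is zero. Therefore $\cM_\nu\subset\cB_k$ for large $k$, which proves the first claim. The second follows because, by \eqref{eq:symbol}, multiplication by $x$ maps $\cM_i\setminus\cM_{i-1}$ into $\cM_{i+1}\setminus\cM_i$.
\end{proof}

The next lemma removes any need for a genericity assumption on the second field.

\begin{lemma}\label{lem:partner}
Let $(M,C)$ be good, and suppose $J_{M',C'}=J_{M,C}$, where $M'\in\Sy$ and $C'\in\Omega_\cQ$. Then $(M',C')$ is good, and $Z_{C'}$ has the same set of traces as $Z_C$.
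\end{lemma}

\begin{proof}
Fix $k\ge\nu$ with $\cM_{k-1}=\cB_{k-1}$. Choose operators $x^iD^j$, $i+j<k$, whose values on $J$ form a basis of $\cM_{k-1}$, and add the operators $x^{k-j}D^j$, $j<\nu$. Applied to $J$, these $n_k$ operators give a basis of $\cM_k$. Choose $n_k$ points at which the matrix of values of this basis is invertible.

Let $E$ range over a small compact neighbourhood $V$ of $C'$ in $\Omega_\cQ$. The matrix remains invertible when $J$ is replaced by $J_{M',E}$. So, whenever $(M',E)$ is good, the same operators give a basis of the space $\cM_k$ of that pair. Expand its elements $x^{k-\nu}D^\nu J_{M',E}$ and $[x^{k-1}S_{ab}]$ in this basis, and take symbols. We obtain
\begin{equation}\label{eq:bounded}
\tau^\nu=\sum_{j<\nu}c_j(E)\,\tau^j,\qquad S_{ab}=\sum_{j<\nu}c_{abj}(E)\,\tau^j\qquad\text{on }Z_E .
\end{equation}
The coefficients are found by inverting the matrix of values, so they extend continuously to all of $V$. Hence the sets $Z_E$ are uniformly bounded over the good pairs $(M',E)$ with $E\in V$. The numbers $c_j(C')$ are computed from $J$ alone, so the roots of $z^\nu-\sum_jc_j(C')z^j$ are the $\nu$ traces of $Z_C$. By Proposition \ref{prop:good}, we can let $E\to C'$ through good pairs. Passing to a subsequence, we find points of $Z_{C'}$ with these $\nu$ distinct traces.

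Suppose that $C'$ is not tame. Then some point $(C',0,S_0)$ lies in $\cZ_r$, with $r\ge1$ and $\cL=\cQ$. By Lemmas \ref{lem:generic} and \ref{lem:dense}, $\cZ_r$ is smooth and irreducible, and its projection to $\cQ_\C$ is dominant. So the points where $x\ne0$ and the projection is a submersion are dense in $\cZ_r$. Hence $(C',0,S_0)$ is a limit of points $(E,x,S)\in\cZ_r$ with $x\ne0$ and $(M',E)$ good. The matrices $S/x\in Z_E$ are then unbounded, a contradiction.

Thus $C'$ is tame. By Lemma \ref{lem:tame}(i) it has at most $\nu$ saddle points, so it is regular. Finally, for large $k$ the space $\cM_k'$ of $(M',C')$ contains $\cB_k$, which has dimension $r_0+\dots+r_k$. So all the surjections \eqref{eq:surj} for $(M',C')$ are bijective.
\end{proof}

\begin{lemma}\label{lem:T}
Let $(M,C)$ and $(M',C')$ be real pairs as in Lemma \ref{lem:partner}. There is a linear automorphism $T$ of $\Sy$ such that $T(Z_C)=Z_{C'}$ and, for all $S$,
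\[
\tr T(S)=\tr S,\qquad \ip{M'}{T(S)}=\ip MS .
\]
\end{lemma}

\begin{proof}
Both pairs are good, and by Lemma \ref{lem:intrinsic} they have the same spaces $\cM_j$. Match $Z_C$ with $Z_{C'}$ by traces. For $u\in\cM_j$ and large $k$, we can write $x^{k-j}u=\sum_ia_ix^{k-i}D^iJ$ modulo $\cB_{k-1}$. Then the symbol of $u$ is $\sum_ia_i\tau^i$ for both pairs. So the two symbol maps agree under the matching.

The symbols of the elements of $\cM_1$ are the restrictions of affine functions. Hence the matching extends to an affine map $T$ of $\Sy_\C$. By \eqref{eq:vanish}, neither $Z_C$ nor $Z_{C'}$ lies in an affine hyperplane. So $T$ is unique, bijective and trace preserving. It fixes $0$, the only saddle point of trace zero. It is real because the matching commutes with complex conjugation.

Fix $S_0\in Z_C$, with trace $\tau_0$. For large $k$, let $u\in\cM_k$ have the indicator of $S_0$ as its symbol. By \eqref{eq:symbol}, $(D-\tau_0x)u\in\cM_k$. We claim that
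\begin{equation}\label{eq:sub}
\sigma_k\big((D-\tau_0x)u\big)(S_0)=-\ip M{S_0}.
\end{equation}
The left side is the same for both pairs and $Z_C$ spans $\Sy_\C$, so the claim will finish the proof.

By \eqref{eq:symbol}, adding an element of $\cM_{k-1}$ to $u$ does not change the left side. It is therefore enough to treat one choice of $u$. Put $Y_0=I-C(S_0)$, let $\Pi$ be any projection onto the range of $Y_0$, and let $A=I-2\Pi$. Then $AY_0=-Y_0$, and $S_0A=S_0$ because $S_0Y_0=0$. So the differential of $w_A(1,\cdot)$ at $S_0$ is
\[
\dot S\mapsto-\ip{Y_0}{\dot S}-\ip{S_0}{C(\dot S)}=-\tr\dot S .
\]
Thus $w_A(1,\cdot)+\tau-\tau_0$ vanishes to second order at $S_0$. Choose a polynomial $p(S)$ that equals $1$ at $S_0$ and vanishes to second order at the other saddle points. The product of these two polynomials lies in the square of the ideal of $Z_C$. So, for $k$ large and $f=x^{k-1}p(S/x)$,
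\[
g:=\big(w_A+x(\tau-\tau_0x)\big)f\in\fa^2,\qquad\deg g=k+1 .
\]
Two applications of the second relation in \eqref{eq:ibp} give $[g]\in\cM_{k-1}$. Taking $u=[xf]$, we get modulo $\cM_{k-1}$
\[
(D-\tau_0x)u\equiv[(\tau-\tau_0x)xf]\equiv-[w_Af]\equiv-[\tr(AMS)f].
\]
Since $\tr(AMS_0)=\ip M{S_0}$, this proves \eqref{eq:sub}.
\end{proof}

\subsection{Rigidity of the saddle points and the main result}

\begin{lemma}\label{lem:rigid}
Let $C,C'\succ0$ be real and regular. Let $T$ be a trace-preserving linear automorphism of $\Sy$ with $T(Z_C)=Z_{C'}$. Then $T(S)=OSO^T$ for some $O\in O(N)$, and $C'=TCT^{-1}$.
\end{lemma}

\begin{proof}
On $Z_C$ we have $\tr S=2\tr S-\ip S{C(S)}$, and the right side has its unique real maximum at $C^{-1}(I)\in Z_C$. Hence
\begin{equation}\label{eq:top}
T(C^{-1}(I))=C'^{-1}(I).
\end{equation}
This settles $N=1$, so let $N\ge2$.

Write $w'_A$ for the quadratic forms attached to $C'$. By \eqref{eq:vanish} and Lemma \ref{lem:tame}(ii), there is a linear automorphism $\Lambda$ of $\C^{N\times N}$ with
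\begin{equation}\label{eq:Lambda}
w'_{\Lambda(A)}(x,T(S))=w_A(x,S).
\end{equation}
For antisymmetric $B$ and $A=BS$, the right side is zero. So Lemma \ref{lem:tame}(ii) gives a linear automorphism $\beta$ of the antisymmetric matrices such that
\begin{equation}\label{eq:beta}
\Lambda(BS)=\beta(B)\,T(S),\qquad S\in\Sy .
\end{equation}
Comparing the coefficients of $x$ in \eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:triple}
\tr\big(\beta(B)\,T(U)\,T(S)\big)=\tr(BUS),\qquad U,S\in\Sy .
\end{equation}
Taking $U=I$ shows that $T(I)$ commutes with all symmetric matrices. As $T$ preserves traces, $T(I)=I$.

\emph{Step 1. $T$ maps matrices of rank one to matrices of rank one.}
The antisymmetric $B$ with $BS=0$ form a space of dimension $\binom{N-{\rm rank}\,S}2$. By \eqref{eq:beta}, $T$ preserves this dimension. For $N\ge3$, this proves the claim.

For $N=2$, it suffices to show that $\delta(S)=\det T(S)-\det S$ is zero. This quadratic form depends only on the traceless part of $S$. Since $\nu\ge r_2=10-4=6$, there are at least four saddle points other than $0$ and $C^{-1}(I)$. They have rank one, because an invertible saddle point satisfies $C(S)=I$. By \eqref{eq:top} their images have rank one too, so $\delta$ vanishes at these points.

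Suppose $\delta\ne0$. Then the points lie in at most two complex two-dimensional subspaces containing $I$. Each such subspace has at most two lines of singular matrices, and each line through $0$ contains at most one nonzero saddle point. So there are two subspaces, and each contains a pair of saddle points $\tau_1P$ and $\tau_2(I-P)$, where $P$ is a projection of rank one. Every saddle point $S$ commutes with $C(S)$, so $C(I)$ commutes with the projections $P$ of both subspaces. It is therefore a multiple of $I$. But then
\[
\frac1{\tau_1}-\frac1{\tau_2}=\ip P{C(P)}-\ip{I-P}{C(I-P)}=\ip{2P-I}{C(I)}=0,
\]
which contradicts regularity.

\emph{Step 2. $T$ is an orthogonal conjugation.}
By Step 1, $T$ maps orthogonal projections of rank one to such projections. If $N$ of them add up to $I$, they are mutually orthogonal. So $T$ preserves eigenvalues, and hence $\ip\cdot\cdot$. After a conjugation we may assume that $T$ fixes each $e_ie_i^T$, and then it preserves diagonal entries. Applying $T$ to $vv^T$ with $v=e_i+e_j$ shows that it multiplies the $(i,j)$ entry by a sign $\epsilon_{ij}$. Taking $v=e_1+\dots+e_N$ gives $\epsilon_{ij}=\epsilon_i\epsilon_j$ for some signs $\epsilon_i$. So $T$ is conjugation by ${\rm diag}(\epsilon_i)$.

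\emph{Step 3.} After conjugating $C'$, we may assume that $T$ is the identity. Then \eqref{eq:triple} gives $\beta(B)=B$, and so $w'_{BU}=w_{BU}$. With $\Delta=C-C'$, this says that $U\Delta(S)S$ is symmetric for all symmetric $U$. Hence $\Delta(S)S=c(S)I$ for a quadratic form $c$, which must vanish on singular matrices. If $N\ge3$, then $c=0$, because the determinant is irreducible of degree $N$; so $\Delta=0$. If $N=2$, then $c=\kappa\det$ and $\Delta(S)=\kappa\,{\rm adj}\,S$ for a constant $\kappa$. By \eqref{eq:top}, $\Delta$ vanishes at $C^{-1}(I)\ne0$, so $\kappa=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge1$, $M\in\Sy$, and $\cL=\cT$ or $\cL=\cQ$. There is a Lebesgue null set $\mathcal E\subset\cL$, depending on $M$, with the following property. Let $X$ and $\widetilde X$ be smooth unit-variance Gaussian fields on open subsets of $\R^N$. Suppose that the triple of $X$ at $t$ is $(\mu,M,C)$ with $C\in\cL\setminus\mathcal E$. Then the peak height distributions of $X$ at $t$ and of $\widetilde X$ at $\tilde t$ are equal if and only if the two triples are equivalent.
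\end{theorem}

\begin{proof}
Let $\mathcal E$ be the set of $C\succ0$ in $\cL$ for which $(M,C)$ is not good. It is null by Proposition \ref{prop:good}. Let $(\mu',M',C')$ be the triple of $\widetilde X$ at $\tilde t$, and suppose that the two distributions are equal. By Lemma \ref{lem:reduce}, $\mu'=\mu$ and $J_{M',C'}=J_{M,C}$. By Lemmas \ref{lem:partner}, \ref{lem:T} and \ref{lem:rigid}, there is an orthogonal conjugation $T$ with $C'=TCT^{-1}$ and $\ip{M'}{T(S)}=\ip MS$ for all $S$. The last identity means that $M'=T(M)$. So the triples are equivalent. The converse is part of Lemma \ref{lem:reduce}.
\end{proof}

\begin{remark}
On the line $\cT=\cQ$, which agrees with the observation in \cite{Cheng} that the stationary and nonstationary height densities have the same form. For $N\ge2$, $\cT$ is a proper subspace of $\cQ$, invariant under rotations. So, for each $M$ and almost every $C\in\cQ$, a field with triple $(\mu,M,C)$ has a peak height distribution that no stationary unit-variance field on $\R^N$ can reproduce, whatever trend is added.
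\end{remark}

\section{Lower Bounds and Examples}

\subsection{The number of parameters}

Let $V$ be a set of triples of smooth unit-variance fields, and suppose that $V$ is nonempty and open in some linear space. We say that \emph{$p$ parameters suffice on $V$} if there is a $C^1$ map $\rho:V\to\R^p$ such that the peak height distribution is a function of $\rho$. Nothing is assumed about that function. We consider the four spaces
\begin{equation}\label{eq:spaces}
\{0\}\times\{0\}\times\cL\quad\text{(centered fields)},\qquad \R\times\Sy\times\cL\quad\text{(fields with a trend)},
\end{equation}
where $\cL=\cT$ in the stationary case and $\cL=\cQ$ in the nonstationary case. By Lemma \ref{lem:real}, each of them contains such sets $V$.

\begin{corollary}\label{cor:count}
Let $V$ be as above in one of the spaces \eqref{eq:spaces}, and let $n$ be the dimension of that space. If $p$ parameters suffice on $V$, then
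\[
p\ge n-\binom N2 .
\]
Almost every point of $V$ has a neighbourhood on which $n-\binom N2$ parameters suffice.
\end{corollary}

\begin{proof}
On the open set where $\rho$ has its largest rank, the fibres of $\rho$ are submanifolds of dimension at least $n-p$. This set contains a triple to which Theorem \ref{thm:main} applies. The fibre through that triple lies in one orbit of $O(N)$, so $n-p\le\binom N2$.

The tensor $\sum_ie_ie_i^T\otimes e_ie_i^T\in\cT$ is fixed only by signed permutations. Hence the orbits have dimension $\binom N2$ outside a proper algebraic subset. There they form a foliation, and local coordinates transverse to it give $\rho$.
\end{proof}

\subsection{The case of coordinate symmetry}

Let $\cT_0\subset\cT$ consist of the tensors that are invariant under all sign changes of the coordinates. Such a tensor is determined by the $d$ numbers $\Sigma_{ij}={\rm Cov}(H_{ii},H_{jj})={\rm Var}(H_{ij})$, $i\le j$. For $N=2$, this is the class studied in \cite[Section 3]{Cheng}. It is a null subset of $\cT$ when $N\ge2$, so it needs a separate argument.

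\begin{proposition}\label{prop:orthant}
Let $V$ be as above in $\{0\}\times\{0\}\times\cT_0$. Then the least number of parameters that suffice on $V$ is $d$. In the plane it is three.
\end{proposition}

\begin{proof}
Clearly $d$ parameters suffice. If fewer do, then by Lemma \ref{lem:reduce} the differential of $C\mapsto J_{0,C}$ has a nonzero kernel on an open set. By analyticity, its largest rank on the convex cone $\{C\in\cT_0:C\succ0\}$ is less than $d$. Cramer's rule, applied to a nonzero minor of that size, gives an analytic vector field $\zeta\not\equiv0$ on the whole cone with $\zeta J_{0,C}(x)=0$ for all $x$. By Laplace's method,
\[
\lim_{x\to-\infty}-2x^{-2}\log J_{0,C}(x)=2\psi(y_C)=\tr s_C ,
\]
so $\tr s_C$ is constant along the flow lines of $\zeta$.

For $C\in\cT_0$ the matrix $s_C$ is diagonal, by uniqueness of the minimizer. Permuting the coordinates in the proof of Lemma \ref{lem:dense} shows that each nonempty set of indices is the support of $s_C$ for an open set of $C$. On the support, $C(s_C)_{ii}=1$. For the supports $\{i\}$ and $\{i,j\}$ this gives, respectively,
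\[
\tr s_C=\frac1{\Sigma_{ii}},\qquad \tr s_C=\frac{\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}}{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2}.
\]
The first formula shows that $\zeta\Sigma_{ii}=0$ on an open set, and hence everywhere. The second then shows that $\zeta\Sigma_{ij}=0$. So $\zeta\equiv0$, a contradiction.
\end{proof}

\subsection{Inequivalent fields with the same peak height distribution}

The following examples use linear families of matrices with equal spectra. Gordon and Wilson \cite{GW} used this device to build isospectral manifolds.

\begin{theorem}\label{thm:ex}
For $N\ge3$, there are two smooth, centered, unit-variance Gaussian fields on $\R^N$ that have the same peak height distribution at $0$ and inequivalent triples there. For $N\ge6$, there is a continuous one-parameter family of such fields with pairwise inequivalent triples.
\end{theorem}

\begin{proof}
Let $g=(g_1,g_2)$ be a standard normal vector and $G_0$ an independent GOE matrix. For a linear map $A:\R^2\to\Sy$, take the centered field in the proof of Lemma \ref{lem:real} with $G=G_0+A(g)$. The law of $G_0$ is orthogonally invariant. So, by \eqref{eq:h}, the peak height density at $0$ depends only on the law of the eigenvalues of $A(g)$. On the other hand, the Hessian $H=G-\xi I$ satisfies $\E H^2=cI+\E A(g)^2$, with $c$ independent of $A$. The spectrum of $\E A(g)^2$ is therefore an invariant of the equivalence class.

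For $N=3$, take
\[
A(g)=\begin{pmatrix}g_1&g_2&0\\ g_2&-g_1&0\\0&0&0\end{pmatrix},\qquad
A'(g)=\begin{pmatrix}0&0&g_1\\0&0&g_2\\ g_1&g_2&0\end{pmatrix}.
\]
Both have eigenvalues $0$ and $\pm|g|$. However, $\E A(g)^2={\rm diag}(2,2,0)$ and $\E A'(g)^2={\rm diag}(1,1,2)$.

For $N=6$ and $0\le\alpha\le\pi/2$, take
\[
A_\alpha(g)=\begin{pmatrix}0&B\\ B^T&0\end{pmatrix},\qquad
B=\begin{pmatrix}g_1&g_2&0&0\\-g_2\cos\alpha&g_1\cos\alpha&g_1\sin\alpha&g_2\sin\alpha\end{pmatrix}.
\]
Since $BB^T=|g|^2I_2$, the eigenvalues of $A_\alpha(g)$ are $0$ and $\pm|g|$, each twice, for every $\alpha$. The eigenvalues of $\E A_\alpha(g)^2$ are $2$ and $1\pm\cos\alpha$, each twice, and they determine $\alpha$.

In higher dimensions, add zero rows and columns to these matrices.
\end{proof}

\begin{remark}
These fields are nonstationary. We do not know whether two stationary fields with inequivalent triples can share a peak height distribution in some dimension. We also do not have an explicit description of the null set in Theorem \ref{thm:main}.
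\end{remark}

\end{document}
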